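# The Implicit Bias of Logit Regularization Beyond Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** On Gaussian data, label smoothing and other convex logit penalties steer a linear classifier to Fisher's discriminant. Beck, Bar-Sinai and Levi proved this and asked what replaces it for heavy-tailed data. We answer the question for tail index $1<\nu<2$, where the covariance does not exist. At the population level and for weak noise, every penalty growing more slowly than $|z|^\nu$ selects the same direction, which minimizes a *tail coefficient of variation*. Our main result is the exact limit of label smoothing with independent infinite-variance features, for every ratio $d/N\to\lambda\in(0,1)$ and without weight decay. The test logit converges to the signal plus an independent $\nu$-stable variable, with coefficients determined by a convex problem on a random tree. Finally, the choice of penalty becomes decisive: label smoothing learns from order $d$ samples, while the quadratic penalty and Fisher's discriminant need order $d^{1/(\nu-1)}$.

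## 1 Introduction

A convex penalty on the logits gives the per-sample loss a finite minimizer, so training pulls all logits toward a common target. Beck et al. (2026) showed that, for Gaussian data, this minimizes the coefficient of variation of the logit and yields Fisher's direction $\Sigma^{-1}\boldsymbol\mu$, whatever the penalty. Their experiments with Student-$t$ noise, down to $2.1$ degrees of freedom, suggest that this insensitivity extends well beyond the Gaussian case. They left the corresponding invariant for heavy-tailed distributions as an open question.

Below two degrees of freedom, the quantities in the Gaussian theory are undefined. The usual high-dimensional methods also fail, because a few entries dominate each row and column of the data matrix. We treat this regime and prove the following.

- **The invariant.** For regularly varying noise with arbitrary dependence between coordinates, tightly clustered logits minimize a tail scale divided by the mean. The resulting linear classifier is asymptotically optimal (Theorem 1).

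- **The exact high-dimensional limit.** In the signal-plus-noise model, we determine the limiting training loss, test-logit law and accuracy of label smoothing for every $\lambda<1$. They depend on the orthogonal noise only through its tail index (Theorem 4).

- **A sample-complexity separation between penalties.** When the signal coordinate is also heavy-tailed, a penalty growing like $|z|^p$ learns at linear sample size if $p<\nu$ and stays at chance if $p>\nu$. For $p=2$, the transition occurs at $N\asymp d^{1/(\nu-1)}$ (Theorem 5).

## 2 Related Work

**Logit regularization.** Label smoothing is due to Szegedy et al. (2016), and its clustering effect was observed by Müller et al. (2019). We take our loss family, data model and question from Beck et al. (2026). For Gaussian mixtures in proportional dimension, Mai and Liao (2019) showed that the square loss is the best smooth convex loss. Theorem 5 shows that heavy tails reverse this ranking.

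**Exact asymptotics.** The theory initiated by El Karoui et al. (2013) has been extended through Gaussian universality (Montanari and Saeed, 2022) and through non-Gaussian surrogates (Yaakoubi et al., 2026). These results require finite variance. Infinite variance has been treated for Gaussian scale mixtures (Adomaityte et al., 2024) and in fixed dimension (Davis et al., 1992).

The closest work is Takanami et al. (2026). They analyze regularized risk minimization with i.i.d. infinite-variance entries by the replica method and predict a heavy-tail universality principle. Theorem 4 proves a statement of this kind in a setting with no weight penalty. We know of no earlier rigorous limit for general convex losses with such features.

**Origins of the techniques.** Optimization on the Poisson weighted infinite tree is the objective method of Aldous and Steele (2004). Bordenave et al. (2011) used this tree, together with distance-to-subspace estimates, for heavy-tailed random matrices. Our Proposition 2 is related to embeddings of $\ell_\nu$ into $\ell_1$ (Johnson and Schechtman, 1982; Friedland and Guédon, 2011), and uses the small-ball method (Koltchinskii and Mendelson, 2015). The functional in Theorem 1 is known in portfolio theory (Fama, 1965; Mainik and Rüschendorf, 2010).

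## 3 The Implicit Bias Under Heavy Tails

### 3.1 Setup

We absorb the label into the input, so the signed logit is $z=\boldsymbol S\cdot\boldsymbol x$ and the accuracy is $\mathcal A(\boldsymbol S)=\mathbb P(\boldsymbol S\cdot\boldsymbol x>0)$. A logit penalty $f$ gives the per-sample loss $(1-\alpha)\log(1+e^{-z})+\alpha f(z)$, with $0<\alpha<1$.

Throughout, $\ell$ is any strictly convex loss with an $M$-Lipschitz derivative and a minimizer $z^*>0$, normalized so that $\ell(z^*)=0$. In particular, $\ell(z)\ge c|z|-C$.

We say that $\ell$ has **growth** $p\in[1,2]$ if $\ell(z)\asymp|z|^p$ for large $|z|$. Convexity then gives $|\ell'(z)|\le C(1+|z|^{p-1})$. Label smoothing has growth $1$. The penalty $f(z)=z^2$ gives a strongly convex loss of growth $2$. The loss $(z-z^*)^2$ is also strongly convex, and its empirical minimizer is Fisher's discriminant.

We always take $1<\nu<2$. The Euclidean norm is $|\cdot|$, and constants $c,C$ never depend on $N$. Standard inequalities and three auxiliary lemmas are collected in Appendix A.

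### 3.2 The tail coefficient of variation

Fix $d$ and let $\boldsymbol x=\boldsymbol\mu+\sigma\boldsymbol\xi$, with $\boldsymbol\mu\ne0$ and $\boldsymbol\xi$ symmetric. Symmetry is automatic when the original noise is independent of a balanced label.

Assume that $\boldsymbol\xi$ is regularly varying. That is, $T(t)=\mathbb P(|\boldsymbol\xi|>t)$ satisfies $T(bt)/T(t)\to b^{-\nu}$ for all $b>0$, and the law of $\boldsymbol\xi/|\boldsymbol\xi|$ given $|\boldsymbol\xi|>t$ converges to a measure $\Gamma$. Assume that the support of $\Gamma$ spans $\mathbb R^d$, and define

$$
\|\boldsymbol S\|_\Gamma=\Big(\int|\boldsymbol S\cdot\theta|^\nu\,\Gamma(d\theta)\Big)^{1/\nu},
\qquad
r_\Gamma(\boldsymbol S)=\frac{\|\boldsymbol S\|_\Gamma}{\boldsymbol S\cdot\boldsymbol\mu}.
$$

Since $\|\cdot\|_\Gamma^\nu$ is strictly convex, $r_\Gamma$ has a unique minimizer $\boldsymbol S^\circ$ on the hyperplane $\boldsymbol S\cdot\boldsymbol\mu=z^*$.

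**Theorem 1 (Population invariant).** *Let $\ell$ have growth $p<\nu$, and let $\boldsymbol S_\sigma$ minimize $\mathbb E\,\ell(\boldsymbol S\cdot\boldsymbol x)$. As $\sigma\to0$,*

$$
\boldsymbol S_\sigma\to\boldsymbol S^\circ,
\qquad
\frac{1-\mathcal A(\boldsymbol S_\sigma)}{\inf_{\boldsymbol S}\,(1-\mathcal A(\boldsymbol S))}\to1 .
$$

*Proof.* Regular variation implies that, whenever $\boldsymbol S'_\sigma\to\boldsymbol S$ and $t_\sigma\to t>0$,

$$
\mathbb P(\sigma|\boldsymbol S'_\sigma\cdot\boldsymbol\xi|\ge t_\sigma)\,/\,T(1/\sigma)\to t^{-\nu}\|\boldsymbol S\|_\Gamma^\nu. \tag{1}
$$

Put $g_m(t)=\frac12[\ell'(m+t)-\ell'(m-t)]$, which is positive for $t>0$. By symmetry, with $m=\boldsymbol S\cdot\boldsymbol\mu$,

$$
\mathbb E\,\ell(\boldsymbol S\cdot\boldsymbol x)=\ell(m)+\int_0^\infty g_m(t)\,\mathbb P(\sigma|\boldsymbol S\cdot\boldsymbol\xi|\ge t)\,dt. \tag{2}
$$

We have $g_{z^*}(t)\le C\min(t,t^{p-1})$, so $c_\ell=\int_0^\infty g_{z^*}(t)t^{-\nu}dt$ is finite. By (1), Potter's bound and dominated convergence, the loss at $\boldsymbol S^\circ$ is $(c_\ell\|\boldsymbol S^\circ\|_\Gamma^\nu+o(1))\,T(1/\sigma)$. The loss at $\boldsymbol S_\sigma$ is no larger, so (2) gives $\boldsymbol S_\sigma\cdot\boldsymbol\mu\to z^*$.

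Suppose $|\boldsymbol S_\sigma|\ge R$ along a subsequence. Rescaling it to norm $R$ inside the probability in (2) only decreases the integral. Fatou's lemma and (1) then bound the loss below by $cR^\nu T(1/\sigma)$, which is impossible for large $R$. Hence $\boldsymbol S_\sigma$ is bounded.

By Fatou's lemma again, every limit point $\boldsymbol S$ satisfies $\|\boldsymbol S\|_\Gamma\le\|\boldsymbol S^\circ\|_\Gamma$ and $\boldsymbol S\cdot\boldsymbol\mu=z^*$. It therefore equals $\boldsymbol S^\circ$.

Finally, take any convergent sequence of unit vectors, with limit $\boldsymbol S$. By (1), their error divided by $T(1/\sigma)$ tends to $r_\Gamma(\boldsymbol S)^\nu/2$ if $\boldsymbol S\cdot\boldsymbol\mu>0$, and to infinity otherwise. Compactness of the sphere gives the second claim. ∎

The penalty enters only through $c_\ell$, so it does not affect the direction. For independent coordinates that share one law up to scales $\sigma_j$, the solution is

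$$
S_j^\circ\propto\operatorname{sign}(\mu_j)\,\big(|\mu_j|/\sigma_j^\nu\big)^{1/(\nu-1)}.
$$

Setting $\nu=2$ in this expression returns Fisher's weights $\mu_j/\sigma_j^2$.

## 4 Signal Plus Heavy-Tailed Noise

### 4.1 Data model

The signed samples are i.i.d. vectors $\boldsymbol x_i=(s_i,\xi_{i1},\dots,\xi_{in})$, with $n=d-1\ge1$. The signal $s$ is nonconstant and integrable, with mean $\mu>0$. The noise entries are independent of the signal, i.i.d., symmetric and atomless, with

$$
t^\nu\,\mathbb P(|\xi|>t)\to1.
$$

The constant $1$ costs no generality, since the weights absorb any rescaling of the noise. Student-$t$, symmetric Pareto and symmetric stable laws are all included.

Set $J=N^{-1/\nu}(\xi_{ij})$ and write the weights as $\boldsymbol S=(a,N^{-1/\nu}u)$. The training loss is

$$
L(a,u)=\frac1N\sum_{i=1}^N\ell\big(as_i+(Ju)_i\big).
$$

We assume $d\le\Lambda N$ for a fixed $\Lambda<1$. The data matrix then has full column rank with probability tending to one, and $L$ has a unique minimizer $(\hat a,\hat u)$. Let $\mathcal A_N$ be its test accuracy given the training set.

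For a vector of length at most $N$, write $\|v\|_q=(N^{-1}\sum_i|v_i|^q)^{1/q}$. Thus $\|u\|_\nu$ is the ordinary $\ell_\nu$ norm of the noise weights in $\boldsymbol S$.

### 4.2 Training logits control the weights

Without weight decay, the objective does not directly bound $u$. The next result supplies this control for every $\Lambda<1$.

**Proposition 2 (Spread of the logits).** *Fix $k$, and let $s_i\in\mathbb R^k$ be i.i.d., independent of $J$, with a law not supported on a proper linear subspace. For each $\varepsilon>0$ there is $c>0$ such that, for large $N$ and with probability at least $1-\varepsilon$, every $(a,u)$ satisfies*

$$
\#\big\{i:\ |a\cdot s_i+(Ju)_i|\ge c\,(|a|+\|u\|_\nu)\big\}\ge cN .
$$

*Proof.* We use one batch of samples to confine any counterexample near a small family of subspaces. A second batch then rules it out.

Write $\theta=(a,u)$ and $[\theta]=|a|+\|u\|_\nu$, and let $X$ be a fresh row of $J$. Given $s$ and $|X\cdot u|$, symmetry gives $|a\cdot s+X\cdot u|\ge\max(|a\cdot s|,|X\cdot u|)$ with probability at least $1/2$. Lemma A.1(b) and compactness of the unit sphere of $\mathbb R^k$ therefore give $c_0>0$ with

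$$
\mathbb P\big(|a\cdot s+X\cdot u|\ge c_0[\theta]\big)\ge c_0\quad\text{for all }\theta. \tag{3}
$$

Let $I_1$ be the first $\lceil(1+\Lambda)N/2\rceil$ samples and $I_2$ the rest. Let $J_1$ and $\mathbf s_1$ be the noise and signal matrices of $I_1$. Fix a small $\kappa>0$.

*Few small singular values.* Let $D_j$ be the distance from column $j$ of $J_1$ to the span of its other columns. By Lemma A.2 and Markov's inequality, there is $b>0$ such that, with probability $1-\varepsilon/3$, at most $\kappa N/2$ columns have $D_j<b$.

The diagonal entries of $(J_1^\top J_1)^{-1}$ are $D_j^{-2}$. Its principal submatrix on the remaining columns therefore has trace at most $N/b^2$. By interlacing, at most $\kappa N$ singular values of $J_1$ lie below $\tau=b\sqrt{\kappa/2}$.

Let $E$ be the span of the corresponding right singular vectors. Inverting the other singular values gives a matrix $Q$ with $\|Q\|_{\rm op}\le1/\tau$ and $QJ_1=I-P_E$.

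*The second batch.* For $T\subset I_1$ with $|T|\le\kappa N$, define

$$
W_T=\mathbb R^k\times\big(E+Q(\mathbb R^T+\operatorname{col}\mathbf s_1)\big).
$$

These subspaces depend only on the first batch. Each has dimension at most $2\kappa N+2k$, and there are at most $(e/\kappa)^{\kappa N}$ of them. By Sauer's lemma, the sets $\{|a\cdot s+X\cdot u|\ge t\}$ with $\theta\in\bigcup_TW_T$ induce at most $\exp(C\kappa\log(1/\kappa)N)$ patterns on $2N$ points.

Choose $\kappa$ small in terms of $c_0$ and $\Lambda$. The VC inequality and (3) give $c_1>0$ such that, with probability tending to one, every $\theta'\in\bigcup_TW_T$ has at least $3c_1N$ logits of size at least $c_0[\theta']$.

Next choose $K$ so that, with probability tending to one, at most $c_1N$ rows contain an entry of size above $K$. By Lemma A.1(d), there is $B$ such that, with probability $1-\varepsilon/3$, we have $\|J^{\le K}e\|_1\le B\|e\|_2$ for all $e$.

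*Conclusion.* Suppose $[\theta]=1$ and fewer than $cN$ of its logits $z_i$ have size at least $c$, where $c\le\kappa$. Let $T$ consist of those indices in $I_1$. Then

$$
u=P_Eu+Q(z_T-\mathbf s_1a)+e,\qquad e=Qz_{I_1\setminus T},\qquad\|e\|_2\le c/\tau .
$$

Thus $\theta'=\theta-(0,e)$ lies in $W_T$, and $[\theta']\ge1/2$ for small $c$. At least $3c_1N$ logits of $\theta'$ have size at least $c_0/2$.

Discard the rows containing a large entry, and the at most $4BcN/(\tau c_0)$ other rows with $|(Je)_i|>c_0/4$. For small $c$, at least $c_1N$ rows remain, and each has $|z_i|\ge c_0/4$. This is a contradiction once $c\le\min(c_1,c_0/4)$. ∎

### 4.3 Both noise and signal enter the fit

Let $v^\circ$ be the optimal logit vector when $a$ is fixed at zero, and put $q^\circ=\ell'(v^\circ)$, coordinatewise.

**Corollary 3.** *For each $\varepsilon>0$ there is $c>0$ such that, for large $N$ and with probability at least $1-\varepsilon$,*

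$$
\|\hat u\|_\nu^\nu\ge c\,n/N,\qquad\sum_iq_i^\circ\le-cN.
$$

*Proof.* Apply Proposition 2 to the two-dimensional signal $(s,1)$. With probability arbitrarily close to one, every attainable logit vector $z$ has $cN$ entries with $|z_i-z^*|\ge cz^*$. Hence $\|\ell'(z)\|_\nu\ge c'$ and $\sum_i\ell(z_i)\ge c'N$.

Let $Y$ be column $j$ of $J$, and let $q$ be the vector of loss derivatives for the fit without that column. Lemma A.3 gives $|\hat u_j|\ge|Y\cdot q|/(M|Y|^2)$. Since $q$ is independent of $Y$, Lemma A.1(a,b) makes $\mathbb P(|\hat u_j|\le b)$ arbitrarily small for small $b$. By Markov's inequality, at least half of the coordinates exceed $b$ in size with the required probability.

For the second claim, stationarity gives $q^\circ\cdot v^\circ=0$. Summing the inequalities $0=\ell(z^*)\ge\ell(v_i^\circ)+q_i^\circ(z^*-v_i^\circ)$ yields $z^*\sum_iq_i^\circ\le-c'N$. ∎

## 5 The Proportional Limit

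### 5.1 Logit clustering on a random tree

View the data as a bipartite graph. Sample $i$ carries the mark $s_i$ and is joined to feature $j$ by an edge of weight $J_{ij}$.

The limit of this graph is a tree $\mathcal T$ whose levels alternate between samples and features. Let $\Pi(dt)=\frac\nu2|t|^{-1-\nu}dt$. The weights from a feature to its children form a Poisson process of intensity $\Pi$. Those from a sample to its children have intensity $\lambda\Pi$. Samples carry copies of $s$, and all these choices are independent.

A **local rule** $\phi$ is a bounded function of a marked graph rooted at a feature, with two properties:

1. For some $\delta>0$, it depends only on a ball of fixed radius around the root, after all edges with $|\text{weight}|\le\delta$ are deleted.
2. It is continuous in the marks and weights of that ball, except where a weight takes one of finitely many values.

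With $\mathcal T$ rooted at a sample $o$, and $\mathcal T'$ rooted at a feature $o'$, define

$$
\mathcal E(a,\phi)=\mathbb E\,\ell\Big(as_o+\sum_{j\sim o}J_{oj}\,\phi(\mathcal T,j)\Big),
\qquad
r(\phi)=\big(\lambda\,\mathbb E|\phi(\mathcal T',o')|^\nu\big)^{1/\nu}. \tag{4}
$$

The terms with $|J_{oj}|>\delta$ have an integrable sum because $\nu>1$. On the remaining edges, the values $\phi(\mathcal T,j)$ are i.i.d., bounded and independent of the weights. That part of the sum therefore converges in $L^2$, because $\nu<2$.

The functional $\mathcal E$ is convex. Write $V=\inf_{a,\phi}\mathcal E(a,\phi)$, and let $Z$ be the symmetric $\nu$-stable variable with Lévy measure $\Pi$, independent of $s$.

**Theorem 4 (Exact limit).** *Let $\ell$ have growth $1$, as label smoothing does, and let $d/N\to\lambda\in(0,1)$. There are $a_*,r_*\in(0,\infty)$ such that $(a_k,r(\phi_k))\to(a_*,r_*)$ along every minimizing sequence of $\mathcal E$. Moreover, in probability,*

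$$
\min L\to V,\qquad\hat a\to a_*,\qquad\|\hat u\|_\nu\to r_* .
$$

*The law of the test logit, given the training set, converges weakly in probability to that of $a_*s+r_*Z$. Consequently,*

$$
\mathcal A_N\to\mathbb P(a_*s+r_*Z>0).
$$

*These limits depend on the noise law only through $\nu$. If $s-\mu$ is symmetric, the limiting accuracy exceeds $1/2$ for every $\lambda<1$.*

For example, if $s=\mu+\sigma_fZ'$ with $Z'$ a copy of $Z$, the limiting accuracy is

$$
\mathbb P\Big(Z<\mu\big/\big(\sigma_f^\nu+(r_*/a_*)^\nu\big)^{1/\nu}\Big).
$$

This is the heavy-tailed counterpart of the error-function formula in Beck et al. (2026).

### 5.2 Proof of Theorem 4

**Step 1: Every local rule can be realized.** Let $u^\phi$ be obtained by applying $\phi$ at each feature of the data graph. We claim that, in probability,

$$
L(a,u^\phi)\to\mathcal E(a,\phi),\qquad\|u^\phi\|_\nu\to r(\phi). \tag{5}
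$$

The edges with $|J_{ij}|>\delta'$ form a sparse bipartite random graph, with edge probability $(\delta'^{-\nu}+o(1))/N$. Fixed-radius neighborhoods of two distinct vertices converge to independent copies of the corresponding truncated trees. By Chebyshev's inequality, averages of bounded, almost surely continuous local functions converge to their tree expectations. Truncation extends this to uniformly integrable local functions.

This proves the second limit in (5). It also proves the first when the logits retain only entries with $\delta'<|J_{ij}|\le K'$.

Since $\ell$ is Lipschitz, Lemma A.1(d) bounds the expected effect of the omitted entries by

$$
C\sup|\phi|\,\big(\delta'^{\,1-\nu/2}+K'^{\,1-\nu}\big).
$$

The same bound holds on the tree for $\delta'\le\delta$. Letting $\delta'\to0$ and $K'\to\infty$ proves (5). In particular, $\min L\le V+o_P(1)$.

**Step 2: No weight vector does better than local rules.** Put $V_N(a)=\min_uL(a,u)$, attained at $u^a$. Fix $a$ and $\gamma>0$. We construct a local rule such that, for large $N$ and with probability $1-O(\gamma)$,

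$$
L(a,u^\phi)\le V_N(a)+3\gamma. \tag{6}
$$

The parameters below are chosen in the order $B,K,\eta,\delta,\Delta$, independently of $N$.

*(i) Remove rows with large entries.* Let $R$ be the set of rows whose entries all have size at most $K$. Let $L_K\le L$ be their contribution to the loss. A row is outside $R$ with probability $\pi\le CK^{-\nu}$.

Apply Proposition 2 with $\varepsilon=\gamma$. For large $K$, at least half of the $cN$ rows it provides belong to $R$. Since $\ell(z)\ge c|z|-C$ and $L(a,0)$ converges, we obtain

$$
L_K(a,u)\le L(a,0)\quad\Longrightarrow\quad\|u\|_\nu\le B, \tag{7}
$$

where $B$ does not depend on $K$.

*(ii) Add a small ridge penalty.* Let $\bar u$ minimize $L_K(a,u)+\frac\eta2\|u\|_2^2$. Both $\bar u$ and $u^a$ satisfy (7). Put $\nu'=\nu/(\nu-1)>2$. Convexity, stationarity of $\bar u$ and Hölder's inequality give

$$
V_N(a)\ge L_K(a,u^a)\ge L_K(a,\bar u)-\frac\eta N\,\bar u\cdot(u^a-\bar u)\ge L_K(a,\bar u)-B\|\eta\bar u\|_{\nu'}. \tag{8}
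$$

Comparison with $u=0$ gives $\|\eta\bar u\|_2^2\le2\eta L(a,0)$. To control the stronger norm in (8), let $q^{(j)}$ be the loss derivatives in the same ridge problem with $u_j$ fixed at zero. Lemma A.3 gives

$$
\eta|\bar u_j|\le\Big|\sum_{i\in R}J_{ij}q_i^{(j)}\Big|.
$$

Given $R$, these entries of $J$ are independent, symmetric, bounded by $K$, and have variance at most $C_K/N$. They are also independent of $q^{(j)}$, whose entries are bounded. Rosenthal's inequality yields

$$
\mathbb E\|\eta\bar u\|_{2\nu'}^{2\nu'}\le C_K',
$$

uniformly in $\eta$. Interpolating between the exponents $2$ and $2\nu'$ shows that the last term of (8) is at most $\gamma$, with probability $1-\gamma$, once $\eta$ is small.

*(iii) Approximate the ridge solution locally.* Let $J_R$ be $J$ with the rows outside $R$ set to zero. Delete its entries of size at most $\delta$. In the remaining graph, delete every edge with an endpoint of degree above $\Delta$. Call the resulting matrix $A$. Then $\|A\|_{\rm op}\le K\Delta$.

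Let $g_j$ count the edges at feature $j$ removed by the degree restriction. Lemma A.1(d) and Cauchy–Schwarz give

$$
\mathbb E\sup_{\|u\|_2\le1}\|(J_R-A)u\|_1\le C\delta^{1-\nu/2}+K\,\mathbb E\|g\|_2 .
$$

For fixed $\delta$, all degrees are dominated by binomials with bounded means. Hence $\mathbb E\|g\|_2\to0$ as $\Delta\to\infty$, uniformly in $N$.

The ridge objectives with matrices $J_R$ and $A$ are both $\eta$-strongly convex. Their minimizers lie in the ball $\|u\|_2^2\le2L(a,0)/\eta$, on which the two objectives can now be made uniformly close. Their minimizers can therefore be made arbitrarily close in $\|\cdot\|_2$.

For the objective with matrix $A$, run gradient descent from zero:

$$
u\leftarrow u-\frac{A^\top\ell'(as+Au)+\eta u}{MK^2\Delta^2+\eta}.
$$

It converges geometrically, at a rate independent of $N$. Each fixed iterate is bounded coordinatewise, depends on a fixed-radius neighborhood, and is continuous away from the cutoffs. It is thus a local rule $u^\phi$.

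By Lemma A.1(d), the Lipschitz constant of $L_K(a,\cdot)$ in $\|\cdot\|_2$ is bounded in probability. We can therefore arrange that

$$
L_K(a,u^\phi)\le L_K(a,\bar u)+\gamma,\qquad\|u^\phi\|_\nu\le B+1 .
$$

*(iv) Restore the removed rows.* The vector $u^\phi$ depends only on $R$ and the samples in $R$. Given these, the other samples are fresh draws conditioned on containing a large entry.

Integrating Lemma A.1(a) gives $\mathbb E[|X\cdot u|;F]\le C\|u\|_\nu\,\mathbb P(F)^{1-1/\nu}$ for every event $F$. So, when $\|u^\phi\|_\nu\le B+1$, the conditional expectation of $(L-L_K)(a,u^\phi)$ is at most

$$
\frac{|R^c|}{N\pi}\;C(1+|a|+B)\,\pi^{1-1/\nu}.
$$

The first factor has mean one, and $\pi^{1-1/\nu}\le CK^{1-\nu}$. This bound does not involve $\eta,\delta$ or $\Delta$. Choosing $K$ large at the outset therefore gives (6).

By (5) and (6), $V_N(a)\ge V-o_P(1)$ for each fixed $a$. Proposition 2 and $\min L\le\ell(0)$ show that $\hat a$ is bounded in probability. The function $V_N$ is $C\|s\|_1$-Lipschitz, so a finite net in $a$ gives $\min L\ge V-o_P(1)$. Together with Step 1, this proves $\min L\to V$.

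**Step 3: The weights converge.** Work on the event of Proposition 2. Suppose $\theta$ and $\theta'$ both have loss at most $\min L+\gamma$, with $\gamma\le1$, and $[\theta-\theta']\ge t$.

Their logit vectors have bounded $\|\cdot\|_1$. For a fixed $H$, there are consequently $cN/2$ samples on which both logits lie in $[-H,H]$ and differ by at least $ct$. By strict convexity, the loss at the midpoint is below the average of the two losses by a positive amount independent of $N$ and $\gamma$. This is impossible for small $\gamma$.

Apply this observation to $(\hat a,\hat u)$ and $(a_k,u^{\phi_k})$, for a minimizing sequence of $\mathcal E$. For every $t>0$,

$$
\lim_{k\to\infty}\limsup_{N\to\infty}\,\mathbb P\big(|\hat a-a_k|+\|\hat u-u^{\phi_k}\|_\nu>t\big)=0. \tag{9}
$$

With (5), this shows that $(a_k,r(\phi_k))$ is Cauchy and that $(\hat a,\|\hat u\|_\nu)$ converges to its limit. That limit is therefore the same for all minimizing sequences. Also,

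$$
N^{-1/\nu}\max_j|\hat u_j|\le\|\hat u-u^{\phi_k}\|_\nu+N^{-1/\nu}\sup|\phi_k|,
$$

so the left side tends to zero in probability. Lemma A.1(c) now gives the law of the test logit.

**Step 4: Both coefficients are positive.** Corollary 3 gives $r_*>0$.

The vector $q^\circ$ has bounded entries and is independent of the signal, so $\sum_i(s_i-\mu)q_i^\circ=o_P(N)$. Corollary 3 then gives $s\cdot q^\circ\le-cN$ with probability at least $3/4$. Since $\ell'$ is bounded and Lipschitz, on this event and for $a>0$,

$$
V_N(a)\le V_N(0)-ca+\frac CN\sum_i\min(a^2s_i^2,|as_i|).
$$

The last term converges to $C\,\mathbb E\min(a^2s^2,|as|)$, which is $o(a)$ as $a\to0$. Hence $V_N(a_1)\le V_N(0)-ca_1/2$ for some fixed $a_1>0$, with probability at least $2/3$. Convexity and the Lipschitz bound on $V_N$ then keep $\hat a$ above a positive constant, so $a_*>0$.

The variable $a_*s+r_*Z$ has a density, so the accuracy converges. If $s-\mu$ is symmetric, this density is everywhere positive and symmetric about $a_*\mu>0$. The limiting accuracy then exceeds $1/2$. ∎

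**Robust regression.** Steps 1–3 also apply with $a$ fixed at $1$. Consider responses $y_i=\xi_i\cdot\beta+s_i$ and the estimator minimizing $\sum_i\ell(y_i-\xi_i\cdot b)$. Its error $\sum_j|\hat\beta_j-\beta_j|^\nu$ converges to a finite constant, determined by (4) with $a=1$. This gives an infinite-variance counterpart of the limit in El Karoui et al. (2013).

## 6 Consequence: Sensitivity to the Logit Penalty

Now let $s=\mu+\sigma_f\xi_0$, where $\sigma_f>0$ and $\xi_0$ has the same law as the other noise entries. This includes the Student-$t$ experiment of Beck et al. (2026), continued below two degrees of freedom. For Student-$t$ noise and balanced classes, $\mathbb P(s>0)$ is the Bayes accuracy.

**Theorem 5 (Sample complexity).** *Let $N\to\infty$ with $d\le\Lambda N$. The following limits hold in probability.*

*(a) If $\ell$ has growth $p<\nu$ and $N/d\to\infty$, then $\mathcal A_N\to\mathbb P(s>0)$.*

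*(b) If $\ell$ has growth $p>\nu$ and $d/N\to\lambda>0$, then $\mathcal A_N\to1/2$.*

*(c) If $\ell$ is strongly convex, then*

$$
\mathcal A_N\to
\begin{cases}
1/2&\text{if }N/d^{1/(\nu-1)}\to0,\\[2pt]
\mathbb P(s>0)&\text{if }N/d^{1/(\nu-1)}\to\infty.
\end{cases}
$$

*Proof of (a).* The function $\mathbb E\,\ell(as)$ is finite and strictly convex, with negative derivative at zero. Let $a_0>0$ be its minimizer and $V_0$ its minimum.

Put $\ell_H=\min(\ell,H)$, with $H=(N/d)^{1/4}$. The sublevel sets of $\boldsymbol x\mapsto\ell(\boldsymbol S\cdot\boldsymbol x)$ are slabs, a class of VC dimension $O(d)$. Integrating over levels shows that the empirical and population averages of $\ell_H$ differ uniformly by $O_P(H\sqrt{d/N})=o_P(1)$.

Let $W$ be the noise part of the test logit. Then

$$
\mathbb E\big[\ell_H(\hat as+W)\mid\text{training set}\big]\le L(a_0,0)+o_P(1)=V_0+o_P(1).
$$

Pass to a subsequence on which the error term vanishes almost surely. The conditional laws of $\hat as+W$ are tight. Since $W$ is symmetric and independent of $s$, the sequence $\hat a$ is bounded and the laws of $W$ are tight.

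Every limit $(a,W)$ satisfies $\mathbb E\,\ell(as+W)\le V_0$ by Fatou's lemma. Symmetry and strict convexity force $W=0$ and $a=a_0$. This proves (a).

*Proof of (b).* We first note that

$$
\frac{\hat a}{\|\hat u\|_\nu}\to0\ \Longrightarrow\ \mathcal A_N\to\frac12,
\qquad
\frac{\hat a}{\|\hat u\|_\nu}\to+\infty\ \Longrightarrow\ \mathcal A_N\to\mathbb P(s>0). \tag{10}
$$

Indeed, $W/\|\hat u\|_\nu$ is symmetric. By Lemma A.1(a,b), it is also bounded and bounded away from zero in probability, uniformly in $\hat u$.

Write the signal column as $s=\mu\mathbf 1+\sigma_fN^{1/\nu}Y_0$, where $Y_0$ is distributed as a column of $J$. Apply Lemma A.2 to $Y_0$ and the subspace $\operatorname{col}J+\mathbb R\mathbf 1$, and use Lemma A.1(a) for the upper bound. This gives

$$
\operatorname{dist}(s,\operatorname{col}J)\asymp_P|s|\asymp_PN^{1/\nu}. \tag{11}
$$

Here $\asymp_P$ means that the ratio and its inverse are bounded in probability.

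The fitted logits satisfy $\sum_i|\hat z_i|^p\le CN$. Since $p\le2$, we get $|\hat z|\le CN^{1/p}$. By (11), $|\hat a|=O_P(N^{1/p-1/\nu})$, which tends to zero. Corollary 3 keeps $\|\hat u\|_\nu$ away from zero, so (10) applies.

*Proof of (c).* Smoothness gives $\ell'^2\le2M\ell$. The loss derivatives $q$ of a fit on any subset of the columns therefore satisfy $\|q\|_2^2\le2M\ell(0)$.

By Corollary 3 and Lemma A.1(a),

$$
-s\cdot q^\circ=-\mu\sum_iq_i^\circ+O_P(N^{1/\nu})\asymp_PN.
$$

Lemma A.3 and (11) show that $\hat a$ is positive with probability tending to one, and that

$$
\hat a\asymp_PN^{1-2/\nu}. \tag{12}
$$

With Corollary 3, this gives $\hat a/\|\hat u\|_\nu=O_P\big((N^{\nu-1}/d)^{1/\nu}\big)$. The first case follows from (10).

For the second case, $d=o(N^{\nu-1})$. By (10) and (12), it suffices to prove $\sum_j|\hat u_j|^\nu=O_P(d)$.

Let $Y$ be column $j$ of $J$. Let $D$ be its distance to the span of all other columns, including $s$, and let $q$ be the loss derivatives for the fit without $Y$. With $G=|Y\cdot q|/|Y|$, Lemma A.3 gives

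$$
|\hat u_j|\le C\,G|Y|/D^2 .
$$

Condition on the other columns and on the unordered magnitudes of the entries of $Y$. The signs and order of these entries are uniform, so $\mathbb E[YY^\top\mid\cdot]=|Y|^2I/N$. Hence

$$
\mathbb E[G^2\mid\cdot]=\|q\|_2^2\le C,\qquad\mathbb P(D<|Y|/2\mid\cdot)\le2d/N .
$$

Let $\Omega$ be the event that every column has $D\ge1/\log N$ and $|Y|\le N^2$. Lemmas A.2 and A.1(a) give $\mathbb P(\Omega)\to1$. Splitting according to whether $D\ge|Y|/2$, and using Hölder's inequality, we obtain

$$
\mathbb E[|\hat u_j|^\nu;\Omega]\le C\,\mathbb E\Big[|Y|^{-\nu};\,|Y|\ge\tfrac1{\log N}\Big]+C(\log N)^{2\nu}\Big(\frac dN\Big)^{1-\nu/2}\mathbb E\big[|Y|^\nu;\,|Y|\le N^2\big].
$$

The first expectation is bounded, by Lemma A.2 with the zero subspace. The last is $O(\log N)$, by Lemma A.1(a). Since $d/N\le N^{\nu-2}$ eventually, the whole expression is bounded. Summing over $j$ finishes the proof. ∎

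At $\nu=3/2$, for example, replacing label smoothing by $f(z)=z^2$ raises the required sample size from order $d$ to order $d^2$. This holds for every fixed regularization strength $\alpha$.

## 7 Conclusion

Logit clustering retains a geometric meaning when the variance is infinite. In the population, a tail scale takes the place of the standard deviation. In proportional dimension, estimation adds stable noise to the test logit, and its scale is set by a clustering problem on a Poisson tree.

The insensitivity to the penalty found for Gaussian data has a boundary at $p=\nu$. Above it, a few extreme samples suppress the signal weight while the noise weights persist. Label smoothing has the slowest growth possible for a coercive convex penalty, and so avoids this failure for every $\nu>1$.

**Limitations and Future Work.** The constants in Theorem 4 are characterized variationally. We do not obtain a closed form or match them to replica equations. That theorem assumes independent symmetric noise coordinates and a loss of linear growth, and Theorem 1 is a weak-noise limit. The cases $\nu\le1$, $\nu=2$ and $p=\nu$ are not treated, nor are learned representations.

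## References

- Adomaityte, Defilippis, Loureiro and Sicuro (2024). High-dimensional robust regression under heavy-tailed data: asymptotics and universality. *J. Stat. Mech.*
- Aldous and Steele (2004). The objective method. In *Probability on Discrete Structures*.
- Beck, Bar-Sinai and Levi (2026). The implicit bias of logit regularization. arXiv:2602.12039.
- Bordenave, Caputo and Chafaï (2011). Spectrum of non-Hermitian heavy tailed random matrices. *Comm. Math. Phys.*
- Boucheron, Lugosi and Massart (2013). *Concentration Inequalities*.
- Davis, Knight and Liu (1992). M-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.*
- El Karoui, Bean, Bickel, Lim and Yu (2013). On robust regression with high-dimensional predictors. *PNAS*.
- Erdős (1945). On a lemma of Littlewood and Offord. *Bull. AMS*.
- Fama (1965). Portfolio analysis in a stable Paretian market. *Management Science*.
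- Friedland and Guédon (2011). Random embedding of $\ell_p^n$ into $\ell_r^N$. *Math. Ann.*
- Johnson and Schechtman (1982). Embedding $\ell_p^m$ into $\ell_1^n$. *Acta Math.*
- Koltchinskii and Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN*.
- Mai and Liao (2019). High dimensional classification via regularized and unregularized empirical risk minimization. arXiv:1905.13742.
- Mainik and Rüschendorf (2010). On optimal portfolio diversification with respect to extreme risks. *Finance Stoch.*
- Montanari and Saeed (2022). Universality of empirical risk minimization. arXiv:2202.08832.
- Müller, Kornblith and Hinton (2019). When does label smoothing help? *NeurIPS*.
- Resnick (2007). *Heavy-Tail Phenomena*.
- Szegedy, Vanhoucke, Ioffe, Shlens and Wojna (2016). Rethinking the Inception architecture for computer vision. *CVPR*.
- Takanami, Takahashi and Kabashima (2026). Asymptotic analysis of empirical risk minimization on entry-wise i.i.d. heavy-tailed data. arXiv:2610.07637.
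- Yaakoubi, Louart, Tiomoko and Liao (2026). Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

## Appendix A: Complementary Proofs

We use the following standard facts (Erdős, 1945; Resnick, 2007; Boucheron et al., 2013), along with Rademacher symmetrization and contraction.

- **Potter.** For $\epsilon>0$ and small $\sigma$, $T(t/\sigma)/T(1/\sigma)\le C\max(t^{-\nu-\epsilon},t^{-\nu+\epsilon})$ for all $t>0$.
- **Littlewood–Offord–Erdős.** A sum with independent uniform signs, having $k$ coefficients of size above $b$, lies in a given interval of length $2b$ with probability at most $C/\sqrt k$.
- **Talagrand.** A convex $B$-Lipschitz function of independent signs deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16B^2)}$.
- **Rosenthal.** For independent centered variables and $q\ge2$, $\mathbb E|\sum X_i|^q\le C_q[(\sum\mathbb EX_i^2)^{q/2}+\sum\mathbb E|X_i|^q]$.
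- **Vapnik–Chervonenkis.** If a class induces at most $P$ patterns on $2m$ points, its uniform empirical deviation on $m$ samples exceeds $t$ with probability at most $8Pe^{-mt^2/32}$. For VC dimension $v\le m$, one has $P\le(2em/v)^v$, and the expected deviation is at most $C\sqrt{v/m}$.

Below, $X$ has at most $N$ independent entries distributed as $N^{-1/\nu}\xi$. The matrix $J^{\le t}$ keeps only the entries of $J$ of size at most $t$.

**Lemma A.1.** *For deterministic $u\ne0$ and $t>0$:*

*(a) Both $\mathbb P(|X\cdot u|>t\|u\|_\nu)$ and $\mathbb P(|X|>t)$ are at most $Ct^{-\nu}$.*

*(b) $\mathbb P(|X\cdot u|\le b\|u\|_\nu)\to0$ as $b\to0$, uniformly in $u$ and $N$.*

*(c) If $\|u\|_\nu\to r$ and $N^{-1/\nu}\max_j|u_j|\to0$, then $X\cdot u$ converges in law to $rZ$.*

*(d) We have*

$$
\mathbb E\sup_{\|u\|_2\le1}\|J^{\le t}u\|_1\le Ct^{1-\nu/2},
\qquad
\frac1N\sum_{i,j}\mathbb E\big[|J_{ij}|;|J_{ij}|>t\big]\le Ct^{1-\nu}.
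$$

*Proof.* The tail assumption gives, for all $t>0$,

$$
\mathbb P(|\xi|>t)\le Ct^{-\nu},\qquad\mathbb E[\xi^2;|\xi|\le t]\le Ct^{2-\nu},\qquad\mathbb E[|\xi|;|\xi|>t]\le Ct^{1-\nu}.
$$

Write $X\cdot u/\|u\|_\nu=\sum_jw_j\xi_j$, where $\sum_j|w_j|^\nu=1$.

(a) Some summand exceeds $t$ in size with probability at most $Ct^{-\nu}$. The summands truncated at $t$ have total second moment at most $Ct^{2-\nu}$, so Chebyshev's inequality applies. The same truncation bounds $|X|$.

(b) If some $|w_j|\ge\sqrt b$, condition on the other terms. The probability is at most $\sup_x\mathbb P(|\xi-x|\le\sqrt b)$, which tends to zero because $\xi$ is atomless. Otherwise, the number of summands of size above $\sqrt b$ is a sum of independent indicators with mean at least $cb^{-\nu/2}$. Condition on the magnitudes and apply the Littlewood–Offord–Erdős inequality.

(c) The tail assumption gives $1-\mathbb Ee^{it\xi}\sim|t|^\nu\int(1-\cos x)\,\Pi(dx)$ as $t\to0$. Multiplying characteristic functions proves the claim.

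(d) The rows $A_i$ of $J^{\le t}$ have symmetric entries of variance $v^2/N$, with $v^2\le Ct^{2-\nu}$. Symmetrization and contraction bound the first expectation by $v+2N^{-1/2}\,\mathbb E|\sum_iA_i|\le3v$. The second bound follows from the truncated first moment above. ∎

**Lemma A.2.** *Let $H$ be a fixed subspace of codimension at least $\kappa N$. There are constants $t_0,c,C>0$, depending only on $\kappa$ and the noise law, such that for $b\ge t_0N^{-1/\nu}$,*

$$
\mathbb P(\operatorname{dist}(X,H)\le b)\le Ce^{-cb^{-\nu}}.
$$

*Proof.* Let $P$ project onto $H^\perp$. Since $\operatorname{tr}P\ge\kappa N$, at least $\kappa N/2$ indices have $P_{ii}\ge\kappa/2$. Let $I$ consist of those among them with $b<|X_i|\le2b$. The size of $I$ is binomial with mean at least $cb^{-\nu}$. It is at least half its mean, except with probability $e^{-c'b^{-\nu}}$.

Condition on everything except the signs of the entries in $I$. Then $|PX|$ is a convex, $2b$-Lipschitz function of these signs, and its second moment is at least $\sum_{i\in I}X_i^2P_{ii}\ge\kappa|I|b^2/2$. By Talagrand's inequality, its median is at least $b(\sqrt{\kappa|I|/2}-C)$. A second application shows that it is at most $b$ with probability at most $Ce^{-c|I|}$. ∎

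**Lemma A.3 (Leaving out one feature).** *Let $z$ minimize $\sum_i\ell(z_i)$ over a subspace $H$, and put $q=\ell'(z)$. For $Y\notin H$, let $\hat t$ be the coefficient of $Y$ in the minimizer over $H+\mathbb RY$. Then*

$$
\frac{(Y\cdot q)^2}{M|Y|^2}\le-\hat t\,Y\cdot q .
$$

*If $\ell$ is $m$-strongly convex, then also $m\,\hat t^{\,2}\operatorname{dist}(Y,H)^2\le-\hat t\,Y\cdot q$.*

*For a ridge objective $\sum_i\ell(h_i+(Au)_i)+\frac\eta2|u|^2$, let $\bar u$ be the minimizer, and let $q$ be the loss derivatives at the minimizer subject to $u_j=0$. Then $\eta|\bar u_j|\le|(A^\top q)_j|$.*

*Proof.* Let $\hat z$ be the minimizer over $H+\mathbb RY$, and put $\hat q=\ell'(\hat z)$. Stationarity gives $q\perp H$ and $\hat q\perp H+\mathbb RY$. Therefore

$$
(\hat q-q)\cdot(\hat z-z)=-\hat t\,Y\cdot q .
$$

Since $\ell'$ is increasing and $M$-Lipschitz, the left side is at least $|\hat q-q|^2/M\ge(Y\cdot q)^2/(M|Y|^2)$. Under strong convexity, it is also at least $m|\hat z-z|^2\ge m\,\hat t^{\,2}\operatorname{dist}(Y,H)^2$.

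In the ridge problem, let $u$ be the constrained minimizer. Monotonicity of $\ell'$ and the two stationarity conditions give

$$
0\le-\eta|\bar u-u|^2-\bar u_j(A^\top q)_j .
$$

Since $|\bar u-u|\ge|\bar u_j|$, the claim follows. ∎
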